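# Factoring linear transformations into Lyapunov transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gowda and Song proved that composites of stable Lyapunov transformations $L_A(X)=AX+XA^T$ on $\mathcal S^n$ have the Q-property. We ask which linear transformations are such composites, for $n\ge2$. The first part treats positive stable transformations $L_A-\Pi$ with $\Pi$ completely positive. Each is exactly a composite of $O(n^2\log\frac n{1-\rho})$ stable Lyapunov transformations, where $\rho<1$ is the spectral radius of $L_A^{-1}\Pi$, and some need at least $(n+1)^2/4$ factors. We also show that stable Stein transformations generate the same composites, up to positive scalars. The second part allows unstable factors. Two of them, together with stable ones, produce every invertible linear transformation, and one does not. If stability is dropped altogether, $O(n^2)$ factors produce every linear transformation.

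## 1. Introduction

Let $n\ge 2$, and let $\mathcal S^n$ denote the space of real symmetric $n\times n$ matrices, of dimension $N=n(n+1)/2$. For a linear $L:\mathcal S^n\to\mathcal S^n$ and $Q\in\mathcal S^n$, the semidefinite linear complementarity problem SDLCP$(L,Q)$ asks for an $X$ with
$$X\succeq0,\qquad Y:=L(X)+Q\succeq0,\qquad XY=0 .$$
When this is solvable for every $Q$, we say that $L$ has the *Q-property*. Two basic examples are the Lyapunov and Stein transformations
$$L_A(X):=AX+XA^T,\qquad S_A(X):=X-AXA^T .$$
We call $L_A$ *stable* if $A$ is positive stable, that is, has its spectrum in the open right half-plane. We call $S_A$ *stable* if $A$ has spectral radius less than one.

Gowda and Song [5, Thms. 9 and 10] used degree theory to establish the Q-property of $L_{A_1}\circ\cdots\circ L_{A_k}$ and of $S_{A_1}\circ\cdots\circ S_{A_k}$ when all factors are stable. They were led to these composites by the construction of common Lyapunov functions due to Narendra and Balakrishnan [10]. Their theorems apply to a transformation that is given in factored form, so it is natural to ask:

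*Which linear transformations on $\mathcal S^n$ can be factored in this way, and how many factors are needed?*

We know of no earlier treatment of this question.

For the standard LCP, the corresponding factors in [5] include all nonsingular M-matrices, a set with nonempty interior. Lyapunov transformations, by contrast, fill only $n^2$ of the $N^2$ available dimensions. A fuller analogue of the M-matrices is given by the positive stable Z-transformations, which have the Q-property by a theorem of Gowda and Tao [6]. Among the Z-transformations are the *generalized Lyapunov transformations*
$$L(X)=AX+XA^T-\sum_iB_iXB_i^T. \tag{1}$$
Positive stability of (1) means mean-square stability of the system $dx=-Ax\,dt+\sum_iB_ix\,dw_i$; see [4].

Factorization questions have been studied for other families. Ballantine [1] wrote every real matrix of positive determinant as a product of five positive definite matrices. Ye and Lim [15] wrote every complex $n\times n$ matrix as a product of $O(n)$ Toeplitz matrices; see also Ju and Kim [8]. Closest to our setting is the work of Wolf and Cirac [14], who related quantum channels that split into infinitesimal pieces to products of exponentials of Lindblad generators [9]. Those generators are, up to sign, complex versions of (1). Here the factors come from a much smaller family, and the main factorizations are finite and exact.

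In the first part of the paper (section 3), we factor every positive stable transformation (1) into stable Lyapunov transformations. The worst-case number of factors is determined up to a logarithmic term involving $n$ and a stability margin. We also show that the two theorems of [5] concern the same transformations, up to positive scalars, and we describe the closure of this class.

In the second part (section 4), we examine the stability hypothesis. If two of the Lyapunov factors are exempt from it, every invertible transformation is obtained, and two is the least such number. If all are exempt, every transformation is obtained with $O(n^2)$ factors, which is the optimal order.

## 2. Preliminaries

The space $\mathcal S^n$ carries the trace inner product, and $L^*$ is the adjoint of $L$. We write composition as a product and $\rho(\cdot)$ for the spectral radius. The matrix units are $E_{ij}$, and $I$ is an identity matrix or transformation. Note that $L_{cI/2}=cI$.

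**Definition 1.**

(a) $\mathcal C$ is the set of finite composites of stable Lyapunov transformations.

(b) $\Pi:\mathcal S^n\to\mathcal S^n$ is *completely positive* if $\Pi(X)=\sum_iB_iXB_i^T$ for finitely many real $B_i$.

(c) $\mathcal G$ is the convex cone of all $L_A-\Pi$, with $A$ arbitrary and $\Pi$ completely positive.

We need the following known results. Item (i) is in [5]. Item (ii) goes back to Schneider [11]; see [4, Chap. 3].

**Proposition 2.**

(i) *Every member of $\mathcal C$ has the Q-property. If $L$ has the Q-property, then $L(X)\succ0$ for some $X\succ0$.*

(ii) *For $L=L_A-\Pi\in\mathcal G$, the following are equivalent: $L$ is positive stable; $L(X)\succ0$ for some $X\succ0$; $A$ is positive stable and $\rho(L_A^{-1}\Pi)<1$.*

It is convenient to use the real form of Choi's correspondence [3]. Let $\mathcal T$ be the span of the Kronecker squares $B\otimes B$, $B\in\mathbb R^{n\times n}$. It is an algebra of $n^2\times n^2$ matrices with identity $\mathbf 1=I\otimes I$, and it contains every $A\otimes B+B\otimes A$. We call its members *tensors*.

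Letting $B\otimes B$ act by $X\mapsto BXB^T$ gives each tensor a *restriction* to $\mathcal S^n$. Restriction is an algebra homomorphism. It is surjective, because the maps $X\mapsto(u^TXu)vv^T$ span all linear transformations on $\mathcal S^n$.

We also identify $\mathcal T$ with the quadratic forms in $\varphi\in\mathbb R^{n\times n}$, by assigning to $B\otimes B$ the form $(\operatorname{trace}B^T\varphi)^2$. We write $T\le T'$ when the form of $T'-T$ is positive semidefinite. Thus $T\ge0$ exactly when $T=\sum B_i\otimes B_i$. The $B_i$ can then be chosen linearly independent, so at most $n^2$ are needed.

The completely positive transformations are the restrictions of tensors $T\ge0$. For positive stable $A$, one of them is
$$L_A^{-1}(Y)=\int_0^\infty e^{-tA}Ye^{-tA^T}dt. \tag{2}$$

**Lemma 3.**

(i) *Products of nonnegative tensors are nonnegative. If $\pm T\le P$ and $\pm T'\le P'$, then $\pm TT'\le PP'$.*

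(ii) *A tensor $T\ge0$ has the same spectral radius as its restriction.*

(iii) *If the form of $T$ is positive definite on the traceless matrices, then the restriction of $-T$ lies in $\operatorname{int}\mathcal G$.*

(iv) *$\mathcal G$ is closed.*

*Proof.* (i) Use $(B\otimes B)(C\otimes C)=BC\otimes BC$ and
$$2(PP'\pm TT')=(P+T)(P'\pm T')+(P-T)(P'\mp T').$$

(ii) Restriction cannot increase the spectral radius. Conversely, writing $T^k=\sum B_i\otimes B_i$, we see that the spectral norm of $T^k$ is at most $\sum\|B_i\|_F^2=\operatorname{trace}T^k(I)$.

(iii) The form of $\mathbf 1$ is $(\operatorname{trace}\varphi)^2$, so $T+c\mathbf 1$ is positive definite for large $c$. Now $-T=c\mathbf 1-(T+c\mathbf 1)$, and restriction is an open map.

(iv) Adding a multiple of $I$ to $B$ changes $X\mapsto BXB^T$ by a Lyapunov transformation. Hence each $L\in\mathcal G$ has the form (1) with $n^2$ traceless matrices $B_i$. For orthonormal $u,w$,
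$$-w^TL(uu^T)w=\sum_i(w^TB_iu)^2 .$$
The average of $(w^TBu)^2$ over such pairs vanishes only for scalar $B$, so it is positive definite on traceless $B$. Along a convergent sequence in $\mathcal G$, the $B_i$ are therefore bounded. On a subsequence they converge, and then the Lyapunov parts converge to a Lyapunov transformation. ∎

## 3. Stable factorizations of generalized Lyapunov and Stein transformations

Since $L_A-\Pi=L_A(I-L_A^{-1}\Pi)$ for stable $L_A$, the task is to factor $\mathbf 1-\Psi$ when $\Psi\ge0$ and $\rho(\Psi)<1$. We first do this when $\Psi^2$ is small compared with $\Psi$ *in the order of $\mathcal T$*. This condition gives estimates independent of $n$, and it applies equally to $\Psi$ on the boundary of the cone.

**Lemma 4.** *Let $\Psi\ge0$ and $\Psi^2\le\Psi/64$. Then the restriction of $\mathbf 1-\Psi$ is a composite of at most $2n^2$ stable Lyapunov transformations. It is also a composite of at most $n^2$ stable Stein transformations.*

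*Proof.* Assume $\Psi\ne0$ and put $\theta=1/8$. Write $\Psi=\sum_{i=1}^rB_i\otimes B_i$ with independent $B_i$, so that $r\le n^2$. Give their span $\mathcal K$ the Euclidean norm $|\cdot|$ in which they are orthonormal.

A matrix $K$ satisfies $K\otimes K\le c^2\Psi$, where $c\ge0$, if and only if $K\in\mathcal K$ and $|K|\le c$. For $K,K'\in\mathcal K$, Lemma 3(i) gives
$$KK'\otimes KK'\le|K|^2|K'|^2\Psi^2\le\theta^2|K|^2|K'|^2\Psi .$$
Hence $\mathcal K$ is closed under multiplication, and
$$|KK'|\le\theta|K||K'|,\qquad\rho(K)\le\theta|K|. \tag{3}$$

Consider the compact convex set $\mathcal D=\{\Phi:0\le\Phi\le2\Psi\}$. Its members are the tensors $2\sum\mu_{ij}B_i\otimes B_j$ with $0\preceq(\mu_{ij})\preceq I$. Using the columns of $(\mu_{ij})^{1/2}$ as coordinates, we write
$$\Phi=2\sum_{i=1}^rK_i\otimes K_i,\qquad|K_i|\le1,$$
where $K_i\in\mathcal K$ depends continuously on $\Phi$.

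Let $K_i'=K_i-K_i^2+K_i^3-\cdots$. By (3), $|K_i'|\le2$. Also $K_i'=K_i-D_i$, where $D_i:=K_iK_i'$. This relation gives
$$(\mathbf 1+K_i\otimes I+I\otimes K_i)(\mathbf 1-K_i'\otimes I-I\otimes K_i')=\mathbf 1-t_i, \tag{4}$$
with
$$t_i:=K_i\otimes K_i'+K_i'\otimes K_i=2K_i\otimes K_i-(K_i\otimes D_i+D_i\otimes K_i).$$
The two factors in (4) restrict to $L_{I/2+K_i}$ and $L_{I/2-K_i'}$, which are stable by (3).

We have
$$\pm(t_i-2K_i\otimes K_i)\le q_i:=2\theta\,K_i\otimes K_i+(2\theta)^{-1}D_i\otimes D_i .$$
Moreover,
$$\sum D_i\otimes D_i=\sum(K_i\otimes K_i)(K_i'\otimes K_i')\le4\Psi^2\le4\theta^2\Psi ,$$
so $\sum q_i\le4\theta\Psi$. With $p_i:=2K_i\otimes K_i+q_i$, it follows that $\pm t_i\le p_i$ and $\sum p_i\le3\Psi$.

Define the continuous map $R$ by
$$(\mathbf 1-t_1)\cdots(\mathbf 1-t_r)=\mathbf 1-\Phi+R(\Phi).$$
By Lemma 3(i), the part of the product of degree $j$ in the $t_i$ lies between $\pm(\sum p_i)^j$, and hence between $\pm3^j\theta^{2j-2}\Psi$. Therefore
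$$\pm R(\Phi)\le\Big(4\theta+\frac{9\theta^2}{1-3\theta^2}\Big)\Psi=\Big(\frac12+\frac9{61}\Big)\Psi\le\Psi .$$
So $\Phi\mapsto\Psi+R(\Phi)$ maps $\mathcal D$ into itself. At a fixed point, which exists by Brouwer's theorem, the product equals $\mathbf 1-\Psi$. This proves the first assertion.

For the second, repeat the argument with $t_i=2K_i\otimes K_i$ and $q_i=0$. Then $\mathbf 1-t_i$ restricts to $S_{\sqrt2K_i}$, which is stable by (3). ∎

The next lemma shows that a root of logarithmic order reduces the general case to Lemma 4.

**Lemma 5.** *Let $\Psi\ge0$ and $\varepsilon:=1-\rho(\Psi)>0$. There are a positive integer $m=O(\log(n/\varepsilon))$, with an absolute implied constant, and a tensor $\Phi\ge0$ such that*
$$(\mathbf 1-\Phi)^m=\mathbf 1-\Psi,\qquad\Phi^2\le\Phi/64 .$$

*Proof.* Let $\alpha=1/m\le1/2$ and
$$f_\alpha(z):=1-(1-z)^\alpha=\sum_{k\ge1}a_kz^k,\qquad a_k=\frac\alpha k\prod_{j=1}^{k-1}\Big(1-\frac\alpha j\Big).$$
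Then $\Phi:=f_\alpha(\Psi)\ge0$ and $(\mathbf 1-\Phi)^m=\mathbf 1-\Psi$. Since $1-\alpha/j\ge j/(j+1)$, we have $\alpha/k^2\le a_k\le\alpha/k$.

The identity $f_\alpha^2=2f_\alpha-f_{2\alpha}$ shows that $\Phi^2=\sum b_k\Psi^k$, where
$$0\le b_k=2a_k\Big[1-\prod_{j=1}^{k-1}\Big(1-\frac\alpha{j-\alpha}\Big)\Big]\le4\alpha(1+\log k)a_k\le4\alpha^2. \tag{5}$$

We now bound the high powers of $\Psi$ by the low ones. Let $d=n^2$ and $s=1-\varepsilon/2$, and let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Psi$. The remainder of $z^{k-1}$ modulo the characteristic polynomial of $\Psi$ is a real polynomial with Newton form
$$\sum_{j=1}^dc_j\prod_{l<j}(z-\lambda_l),\qquad c_j=\frac1{2\pi i}\oint_{|z|=s}\frac{z^{k-1}\,dz}{\prod_{l\le j}(z-\lambda_l)} .$$
Here $|c_j|\le s^k(2/\varepsilon)^j$. The coefficients of the remainder therefore have modulus at most
$$s^k\sum_{j=1}^d2^{j-1}(2/\varepsilon)^j\le s^k(4/\varepsilon)^d .$$
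By the Cayley–Hamilton theorem and the lower bound on $a_1,\dots,a_d$,
$$\Psi^k\le s^k(4/\varepsilon)^d(\Psi+\cdots+\Psi^d)\le s^k(4/\varepsilon)^d\,\frac{d^2}\alpha\,\Phi. \tag{6}$$

Put $\kappa=\lceil(2/\varepsilon)\log(d^2(4/\varepsilon)^{d+1})\rceil$. From (5) and (6),
$$\sum_{k\le\kappa}b_k\Psi^k\le4\alpha(1+\log\kappa)\Phi,\qquad
\sum_{k>\kappa}b_k\Psi^k\le4\alpha d^2(4/\varepsilon)^{d+1}e^{-\varepsilon\kappa/2}\Phi\le4\alpha\Phi .$$
Thus $m=\lceil256(2+\log\kappa)\rceil$ works, and $\log\kappa=O(\log(n/\varepsilon))$. ∎

**Theorem 6.** *Let $L=L_A-\Pi$ be positive stable, with $\Pi$ completely positive, and let $\rho:=\rho(L_A^{-1}\Pi)$. Then*
$$L=L_{A_1}\circ\cdots\circ L_{A_k},\qquad k\le Cn^2\log\frac n{1-\rho},$$
*where every $A_i$ is positive stable and $C$ is an absolute constant. Some such $L$ with $\rho\le1/2$ need at least $(n+1)^2/4$ Lyapunov factors, even if unstable ones are allowed.*

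*Proof.* By Proposition 2(ii), $L_A$ is stable and $\rho<1$. By (2) and Lemma 3, $L_A^{-1}\Pi$ is the restriction of a tensor $\Psi\ge0$ with $\rho(\Psi)=\rho$. Lemmas 5 and 4 then express $L=L_A(I-L_A^{-1}\Pi)$ with at most $1+2mn^2$ stable factors.

The transformations $I-\Pi$ with $\Pi$ completely positive and $\rho(\Pi)\le1/2$ contain an open subset of a space of dimension $N^2$. The composites of at most $k$ Lyapunov transformations form a polynomial image of $\mathbb R^{kn^2}$. This image has measure zero when $kn^2<N^2$, that is, when $k<(n+1)^2/4$. ∎

A matrix $M$ is a nonsingular M-matrix exactly when $(M+tI)^{-1}$ exists and is nonnegative for all $t\ge0$; see [2]. Composites give a similar characterization.

**Theorem 7.** *For a linear transformation $L$ on $\mathcal S^n$, the following are equivalent:*

(a) *$L+tI\in\mathcal C$ for all $t\ge0$.*

(b) *$L\in\mathcal G\cap\mathcal C$.*

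(c) *$L\in\mathcal G$ and $L$ has the Q-property.*

(d) *$L\in\mathcal G$ and $L$ is positive stable.*

The equivalence of (c) and (d) is already contained in [6].

*Proof.* (a) ⟹ (b). By (2), $(L+tI)^{-1}$ is completely positive. Hence $tI-t^2(L+tI)^{-1}\in\mathcal G$. This tends to $L$ as $t\to\infty$, so $L\in\mathcal G$ by Lemma 3(iv). Taking $t=0$ gives $L\in\mathcal C$.

(b) ⟹ (c) ⟹ (d). Apply Proposition 2.

(d) ⟹ (a). Apply Theorem 6 to $L+tI$. ∎

Positive scalars do not affect the Q-property. The next result therefore shows that either of the two composite Q-property theorems in [5] implies the other.

**Theorem 8.** *A transformation belongs to $\mathcal C$ if and only if it is a positive multiple of a composite of stable Stein transformations.*

*Proof.* A stable $S_A$ is a positive stable member of $\mathcal G$, so $S_A\in\mathcal C$ by Theorem 6. This gives the "if" part.

For the converse, it is enough to treat one stable $L_A$. The tensor $\Lambda=A\otimes I+I\otimes A$ is positive stable, and so is its principal square root
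$$\Lambda^{1/2}=\frac1{2\sqrt\pi}\int_0^\infty(\mathbf 1-e^{-tA}\otimes e^{-tA})\,t^{-3/2}dt .$$
Let $B_0=I,B_1,\dots,B_r$ be a basis of the polynomials in $A$, and write $e^{-tA}=\sum\beta_i(t)B_i$. The functions $\beta_i$ are linearly independent, because the matrices $e^{-tA}$ span the polynomials in $A$. Near $t=0$ we have $\beta_0=1+O(t)$ and $\beta_i=O(t)$ for $i\ge1$.

Consequently $-\Lambda^{1/2}=\sum_{i,j=0}^r\mu_{ij}B_i\otimes B_j$, where $(\mu_{ij})_{i,j\ge1}$ is a positive definite Gram matrix. Adding a large $c$ to $\mu_{00}$ makes the whole matrix positive definite. For large $c$, the tensor $\Psi:=\mathbf 1-\Lambda^{1/2}/c$ therefore satisfies $\Psi\ge0$, and also $\rho(\Psi)<1$. Since $\Lambda=c^2(\mathbf 1-\Psi)^2$, Lemma 5 and the Stein part of Lemma 4 finish the proof. ∎

The closure of $\mathcal C$ has a description parallel to that of infinitesimal divisible channels in [14].

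**Proposition 9.** *The set $\mathcal C$ has the same closure as the set of finite products $e^{M_1}\cdots e^{M_k}$ with $M_i\in\mathcal G$.*

*Proof.* If $M\in\mathcal G$, then $I+M/k\in\mathcal C$ for large $k$ by Theorem 6, and $(I+M/k)^k\to e^M$. Conversely, a stable $L_A$ equals $e^M$ with
$$M=\int_0^\infty(e^{-t}I-e^{-tL_A})\,\frac{dt}t .$$
The integrand lies in the closed convex cone $\mathcal G$, so $M\in\mathcal G$. ∎

No bound on the number of stable factors holds throughout $\mathcal C$, even for fixed $n$.

*Example 1.* Let $F_\beta$ multiply $X_{11}$ by $4$, multiply $X_{1j}$ and $X_{j1}$ by $\beta$ for $j>1$, and fix the other entries. Suppose that $F_\beta=L_{A_1}\cdots L_{A_k}$ with stable factors.

By (2), for $Y\succeq0$ the range of $L_A^{-1}(Y)$ is the least $A$-invariant subspace containing the range of $Y$. Since $F_\beta^{-1}(E_{ii})$ is a multiple of $E_{ii}$, every $A_l$ is diagonal. Let $a_l,b_l$ be its first two diagonal entries, and put $x_l=\frac12\log(a_l/b_l)$. Then $\prod2a_l=4$ and $\prod2b_l=1$, so $\sum x_l=\log2$. Convexity of $\log\cosh$ gives
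$$\beta=\prod(a_l+b_l)=2\prod\cosh x_l\ \ge\ \beta_k:=2\cosh^k\Big(\frac{\log2}k\Big)>2 .$$
For $k\ge2$, each $\beta\ge\beta_k$ is attained by matrices $A_l=\frac12\operatorname{diag}(e^{2x_l},1,\dots,1)$. As $\beta_k\to2$, we conclude that $F_\beta\in\mathcal C$ exactly when $\beta>2$. The number of stable factors required tends to infinity as $\beta\downarrow2$.

*Remarks.* We do not know whether the logarithm in Theorem 6 can be removed. Theorem 7 decides membership in $\mathcal C$ for members of $\mathcal G$; we have no comparable criterion for arbitrary transformations.

## 4. Composites with unstable factors

A single unstable factor can destroy the Q-property, as $L_{-I/2}=-I$ shows. We now prove that with two unstable factors, every invertible transformation can occur. The first lemma is a consequence of Theorem 6, of a kind familiar in the theory of Lie semigroups [7].

**Lemma 10.** *If $M\in\operatorname{int}\mathcal G$, then $e^M\in\operatorname{int}\mathcal C$. Moreover, for any linear transformation $K$, we have $e^{tM+K}\in\mathcal C$ for all large $t$.*

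*Proof.* We have $e^{M/k}=I+M_k/k$ with $M_k\to M$. For large $k$, this transformation is positive stable and lies in $\operatorname{int}\mathcal G$. Both conditions are open, so it lies in $\operatorname{int}\mathcal C$ by Theorem 6. Its $k$th power does too. The second assertion follows because $tM+K=t(M+K/t)\in\operatorname{int}\mathcal G$ for large $t$. ∎

For $0\ne X\in\mathcal S^n$, let $E_X$ be the orthogonal projection of $\mathcal S^n$ onto $\mathbb RX$. The next lemma is proved by an explicit construction in Appendix A.

**Lemma 11.** *There are nonzero $X,Z\in\mathcal S^n$ with $\langle X,Z\rangle=0$ and the following properties.*

(i) *Both $M:=E_Z-E_X$ and $-E_X$ lie in $\operatorname{int}\mathcal G$.*

(ii) *For each sign, there are transformations $g$ arbitrarily close to $I$, and diagonal matrices $D$, such that $H:=gL_Dg^*$ satisfies $H(Z)=X$ and has nonzero determinant of that sign.*

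**Theorem 12.** *Every invertible linear transformation $L$ on $\mathcal S^n$ can be written as*
$$L=F_1\circ L_A\circ F_2\circ L_B\circ F_3$$
*with $F_1,F_2,F_3\in\mathcal C$ and diagonal matrices $A,B$.*

*Proof.* Take $X,Z,M$ from Lemma 11. Block matrices below refer to the orthogonal decomposition $\mathcal S^n=\mathbb RX\oplus V\oplus\mathbb RZ$, where $\dim V=N-2\ge1$.

We first arrange two signs. For $T=F^{-1}L$, the numbers $\langle X,TX\rangle$ and $\langle Z,T^{-1}Z\rangle$ are rational functions of $F$ that do not vanish at $F=L$. Since $\mathcal C$ has interior points, both are nonzero for some $F\in\mathcal C$.

Suppose their signs differ. Choose a skew-adjoint $K$ with $KX=0$ and $e^KZ=-Z$, and replace $F$ by $Fe^{-tE_X+K}$. For large $t$ this lies in $\mathcal C$ by Lemma 10. The first sign is preserved and the second is reversed. Finally, since $-L_A=L_{-A}$, we are free to replace $L$ by $-L$. It therefore suffices to factor an invertible $T$ with
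$$\langle X,TX\rangle>0,\qquad\langle Z,T^{-1}Z\rangle>0. \tag{7}$$

By Lemma 11(ii), choose $H=gL_Ag^*$ and $H'=hL_Bh^*$, both sending $Z$ to $X$, with $\det H\det H'\det T>0$. Take $g$ and $h$ so close to $I$ that
$$e^Mg,\quad g^*e^M,\quad e^Mh,\quad h^*e^M\ \in\ \operatorname{int}\mathcal C. \tag{8}$$

Let $\sigma$ be the orthogonal involution that exchanges $X/\|X\|$ and $Z/\|Z\|$ and fixes $V$. Then $\sigma M\sigma=-M$. Put $G=\sigma H^{-1}$ and $c=\|Z\|/\|X\|$. Since $H$ is self-adjoint,
$$GX=cX,\qquad G^*Z=cZ .$$
Thus $G$ is block upper triangular, with positive first and last diagonal entries. The same holds for $G'=\sigma H'^{-1}$.

Let $D_t:=e^{-tM}=\operatorname{diag}(e^t,I,e^{-t})$ and $W_t:=H^{-1}D_tTD_tH'^{-1}$. Then
$$\sigma W_t\sigma=D_tT_tD_t,\qquad T_t:=(D_t^{-1}GD_t)\,T\,(D_t^{-1}G'D_t)^* .$$
As $t\to\infty$, $T_t$ tends to $T_\infty=G_0T(G_0')^*$, where $G_0$ and $G_0'$ are the block diagonal parts of $G$ and $G'$. By (7), the first diagonal entry of $T_\infty$ and the last diagonal entry of $T_\infty^{-1}$ are positive. By the choice of $H$ and $H'$, so is $\det T_\infty$. Hence all three leading block principal minors of $T_\infty$ are positive.

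For large $t$ we therefore have $T_t=\Lambda_t\Delta_t\Upsilon_t$, with $\Lambda_t$ block lower unitriangular, $\Delta_t$ block diagonal and $\Upsilon_t$ block upper unitriangular. All three converge, and the blocks of $\Delta_\infty$ have positive determinants. In
$$D_tT_tD_t=(D_t\Lambda_tD_t^{-1})\,\Delta_tD_t^2\,(D_t^{-1}\Upsilon_tD_t),$$
the outer factors tend to $I$. Conjugating by $\sigma$, we obtain
$$W_t=U_t\,\Delta e^{2tM}\,U_t',\qquad U_t,U_t'\to I,\qquad\Delta:=\sigma\Delta_\infty\sigma .$$
Polar decomposition of the blocks gives $\Delta=e^{K_1}e^{K_2}$ with real block diagonal $K_1,K_2$. These commute with $M$. So $T=e^{tM}HW_tH'e^{tM}$ becomes
$$T=\big[e^{tM}g\big]\,L_A\,\big[g^*U_te^M\big]\big[e^{(t-1)M+K_1}\big]\big[e^{(t-1)M+K_2}\big]\big[e^MU_t'h\big]\,L_B\,\big[h^*e^{tM}\big].$$
For large $t$, every bracket lies in $\mathcal C$, by (8) and Lemma 10. ∎

The number two cannot be lowered, even for strongly monotone transformations.

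*Example 2.* Let $L(X)=X+(\operatorname{trace}X)I$, and suppose that $L=F_1L_AF_2$ with $F_1,F_2\in\mathcal C$. By (2), $F_1^{-1}$ and $F_2^{-1}$ preserve both positive semidefiniteness and positive definiteness. Hence $L_A=F_1^{-1}LF_2^{-1}$ sends every nonzero $X\succeq0$ to a positive definite matrix. This is impossible, since $w^TL_A(uu^T)w=0$ whenever $w\perp u$.

Theorem 12 does not bound the number of stable factors. When stability is not required, we obtain a uniform bound whose order matches the lower bound in Theorem 6.

**Theorem 13.** *There is an absolute constant $C$ such that every linear transformation on $\mathcal S^n$ is a composite of at most $Cn^2$ Lyapunov transformations.*

*Proof.* For each pair $i\le j$ there is a diagonal $D$ such that the kernel of $L_D$ is spanned by $E_{ij}+E_{ji}$. Composites of at most $N$ such factors attain every rank, and two transformations of equal rank differ by invertible factors on the left and right. So it suffices to treat invertible transformations. Also, $\det L_D<0$ for $D=\operatorname{diag}(-1,2,\dots,2)$, and scalars are Lyapunov transformations. Hence we may assume that the determinant is one.

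For $\alpha\subseteq\{1,\dots,n\}$, let $\mathcal S(\alpha)$ consist of the symmetric matrices supported on $\alpha\times\alpha$. We extend maps between subspaces by zero on the orthogonal complement of the domain.

*Claim.* If $\alpha,\beta$ are disjoint and $\Gamma:\mathcal S(\alpha)\to\mathcal S(\beta)$ is linear, then $I+\Gamma$ needs at most $n^2/2+4$ factors.

The map $\Gamma$ is the restriction of a linear combination of squares $B\otimes B$, with $B$ supported on $\beta\times\alpha$. Diagonalizing its quadratic form, we write it as $\sum\pm2B_i\otimes B_i$ with at most $|\alpha||\beta|\le n^2/4$ such terms. All products $B_iB_j$ vanish. Thus, on $\mathcal S^n$,
$$I+\Gamma=\prod(I\pm2B_i\otimes B_i),\qquad I-2B_i\otimes B_i=L_{I/2+B_i}L_{I/2-B_i}.$$
To obtain the plus signs, let $D_\pm$ be diagonal, with entries $(2\pm\sqrt5)/2$ on $\alpha$ and $1/2$ elsewhere. Then $J=L_{D_+}L_{D_-}$ equals $-I$ on $\mathcal S(\alpha)$ and $I$ on its orthogonal complement. Conjugation by $J$ changes the sign of each $B_i\otimes B_i$, and a single conjugation handles all the plus signs together. This proves the claim.

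Suppose $n\le4$. With $\alpha=\{1\}$ and $\beta=\{2\}$, the claim supplies a one-parameter group of elementary $N\times N$ matrices. The other such groups are its conjugates by finitely many fixed invertible transformations. These conjugators and their inverses are finite composites by Theorem 12. Gaussian elimination now gives a uniform bound.

Suppose $n\ge5$. Split $\{1,\dots,n\}$ into five sets of sizes $p$ or $p+1$. This splits $\mathcal S^n$ into fifteen blocks $W_a$, indexed by the subsets $a\subseteq\{1,\dots,5\}$ with one or two elements. Their dimensions lie between $p(p+1)/2$ and $(p+1)^2$, so their ratios are at most $4$.

Let $\Gamma:W_a\to W_b$ with $a\ne b$. If $a$ and $b$ are disjoint, the claim applies to $I+\Gamma$. Otherwise, choose $c$ disjoint from both. Then $\Gamma$ is a sum of four maps $\Gamma_2\Gamma_1$, with $\Gamma_1:W_a\to W_c$ and $\Gamma_2:W_c\to W_b$, and
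$$I+\Gamma_2\Gamma_1=(I+\Gamma_2)(I+\Gamma_1)(I-\Gamma_2)(I-\Gamma_1).$$
In either case, $I+\Gamma$ needs $O(n^2)$ factors. By Appendix B, every transformation of determinant one is a product of an absolutely bounded number of these $I+\Gamma$. ∎

## Appendix A

We prove Lemma 11. Let $\delta=1/n$, and start from
$$X_0=\operatorname{diag}(1,1,\delta,\dots,\delta),\qquad Z_0=\operatorname{diag}(1,-1,0,\dots,0).$$
Denote their diagonal entries by $x_i$ and $z_i$, and put $\nu=\|X_0\|^2=2+(n-2)\delta^2$.

The transformation $\nu E_{X_0}$ is the restriction of the positive definite form $\sum x_ix_j\varphi_{ij}^2$. By Lemma 3(iii), $-E_{X_0}\in\operatorname{int}\mathcal G$.

Similarly, $\nu(E_{X_0}-E_{Z_0})$ is the restriction of $\sum m_{ij}\varphi_{ij}^2$, where $m_{ij}=x_ix_j-\frac\nu2z_iz_j$. Explicitly,
$$m_{11}=m_{22}=-\tfrac12(n-2)\delta^2,\qquad m_{12}=1+\tfrac\nu2,$$
while $m_{ij}=\delta$ for $i\le2<j$ and $m_{ij}=\delta^2$ for $i,j>2$.

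For $i\ne j$, the forms $\varphi_{ij}\varphi_{ji}$ and $\varphi_{ii}\varphi_{jj}$ have the same restriction, namely $Y\mapsto\frac12Y_{ij}(E_{ij}+E_{ji})$. Without changing the restriction, we may therefore add
$$2\delta(\varphi_{12}\varphi_{21}-\varphi_{11}\varphi_{22})+\delta\sum_{i\le2<j}(\varphi_{ij}\varphi_{ji}-\varphi_{ii}\varphi_{jj}).$$
The resulting form is positive definite in each off-diagonal pair $(\varphi_{ij},\varphi_{ji})$. When $\operatorname{trace}\varphi=0$, its diagonal part equals
$$(\delta+m_{11})(\varphi_{11}^2+\varphi_{22}^2)+\delta^2\sum_{j>2}\varphi_{jj}^2 ,$$
and $\delta+m_{11}>0$. By Lemma 3(iii), $E_{Z_0}-E_{X_0}\in\operatorname{int}\mathcal G$.

Now take $0<\xi<1$, put $x=\sqrt{1+(n-2)\xi\delta^2}$, and let
$$X=\operatorname{diag}(1,x,\delta,\dots,\delta),\qquad Z=\operatorname{diag}(1,-x,\xi\delta,\dots,\xi\delta).$$
Then $\langle X,Z\rangle=0$. For small $\xi$, which we now fix, (i) holds by continuity.

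For (ii), let $J_\tau$ be the Lyapunov transformation of $\frac12\operatorname{diag}(1+\tau,-1,1/\xi,\dots,1/\xi)$. It is self-adjoint, and $J_0Z=X$. Exactly one of its eigenvalues, namely $\tau/2$, vanishes at $\tau=0$. Hence $\det J_\tau$ changes sign there.

The function $s\mapsto\langle J_0(Z+sX),Z+sX\rangle$ has a simple zero at $s=0$. So for small $\tau$ there is $Z_\tau\to Z$ such that $X_\tau:=J_\tau Z_\tau$ is orthogonal to $Z_\tau$. Note that $X_\tau\to X$. The matrix $R_\tau:=X-(I-E_Z)X_\tau$ is orthogonal to $Z$ and tends to zero. Define
$$g_\tau(Y):=Y+\frac{\langle Z_\tau-Z,Y\rangle}{\|Z\|^2}Z+\frac{\langle X_\tau,Y\rangle}{\|X_\tau\|^2}R_\tau .$$
Then $g_\tau\to I$, $g_\tau^*Z=Z_\tau$ and $g_\tau X_\tau=X$. Thus $g_\tau J_\tau g_\tau^*$ sends $Z$ to $X$, and its determinant has the sign of $\det J_\tau$. This proves (ii).

## Appendix B

Consider an orthogonal sum of fifteen real spaces $W_a$ whose dimensions have ratios at most $4$. Call $I+\Gamma$ *elementary* if $\Gamma:W_a\to W_b$ with $a\ne b$. We verify that every transformation of determinant one is a product of an absolutely bounded number of elementary ones. The argument is standard; compare [13].

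The first block column has full column rank. Adding suitable matrix multiples of the other block rows to the first therefore makes the first diagonal block invertible. Clear its block row and column, and continue. After boundedly many elementary operations, the transformation is block diagonal.

Let $U\subseteq W_a$ and $U'\subseteq W_a^\perp$ have equal dimension, and identify them. For invertible $g$ on $U$, put
$$w(g):=\begin{bmatrix}I&g\\0&I\end{bmatrix}\begin{bmatrix}I&0\\-g^{-1}&I\end{bmatrix}\begin{bmatrix}I&g\\0&I\end{bmatrix}.$$
Whitehead's identity reads $w(g)w(-I)=g\oplus g^{-1}$. Each unitriangular factor, extended by the identity, is a product of at most fourteen elementary transformations. Hence $g\oplus g^{-1}$ needs boundedly many.

Using one-dimensional $U$ and $U'$, we can now make every diagonal block have determinant one. By Thompson's theorem [12], a real matrix of determinant one is a commutator $ghg^{-1}h^{-1}$ of invertible real matrices. Since $\dim W_a^\perp\ge\dim W_a$, we may take $U=W_a$. Each diagonal block is then obtained from
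$$(ghg^{-1}h^{-1})\oplus I=(g\oplus g^{-1})(h\oplus h^{-1})\big((hg)^{-1}\oplus hg\big).$$
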